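# A Short Proof of the Central Limit Theorem for Simpson's Rule at Uniform Random Points

Claude

*Autonomous unpublished manuscript*

Einmahl and van Zuijlen showed that Simpson's rule on $[0,1]$, with nodes $0$, $1$ and an odd number $n$ of independent uniform points, has an asymptotically normal error of order $n^{-7/2}$ if the integrand has a bounded fifth derivative. We give a short proof that needs only a Lipschitz third derivative. Given every second node, the error is, up to a negligible term, a linear combination of independent uniform variables, and the strong law of large numbers controls its coefficients.

**Key words:** Simpson's Rule, Random Nodes, Spacings, Central Limit Theorem.

**AMS subject classifications:** 60F05, 62G30, 65D30.

## 1. Introduction and Main Results

Let $U_1<\dots<U_n$ be the order statistics of $n$ independent uniform variables on $(0,1)$. Put $U_0=0$, $U_{n+1}=1$ and $D_j=U_j-U_{j-1}$. Einmahl and van Zuijlen [2] studied two ways of estimating

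$$I=\int_0^1 f(x)\,dx$$

from the values of $f$ at these nodes. The first is the trapezoidal rule

$$J_n=\sum_{j=1}^{n+1}\tfrac12 D_j\bigl(f(U_{j-1})+f(U_j)\bigr).$$

We include their result for it, since it follows at once from a lemma that we need anyway.

**Theorem 1:** *If $f''$ is Lipschitz on $[0,1]$, in particular if $f'''$ is bounded, then*

$$n^2(J_n-I)\xrightarrow{P}\tfrac12\bigl(f'(1)-f'(0)\bigr)\qquad\text{as } n\to\infty .$$

The second is Simpson's rule for unequal spacings. Let $n=2m-1$, and call $[U_{2j-2},U_{2j}]$, $j=1,\dots,m$, the *panels*. Let $q_j$ be the polynomial of degree at most two that agrees with $f$ at $U_{2j-2}$, $U_{2j-1}$ and $U_{2j}$. The estimator, written out with its weights in formula (7) of [2], is

$$I_n=\sum_{j=1}^m\int_{U_{2j-2}}^{U_{2j}}q_j(x)\,dx .$$

The main theorem of [2] is the following, stated there for bounded $f^{(5)}$ and with the exponent $7/2$ printed as $3\frac12$.

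**Theorem 2:** *If $f'''$ is Lipschitz on $[0,1]$, in particular if $f^{(5)}$ is bounded, then, as $n\to\infty$ through odd values,*

$$n^{7/2}(I_n-I)\xrightarrow{d}\sigma Z,\qquad \sigma^2=\frac{35}{3}\int_0^1 f'''(x)^2\,dx,$$

*where $Z$ has the standard normal law.*

The proof rests on one observation. To leading order, the error on a panel is a *linear* function of the position of its middle node. Given the panels, the middle nodes are independent and uniform. The conditional characteristic function of the leading term is therefore a product of factors $(\sin u)/u$, whose limit can be read off.

**Remark 1:** The proof in [2] obtains independent summands by moving the random argument of $f'''(U_{2j-2})$ to the fixed point $(2j-2)/(n+1)$. Most of the work there (Lemmas 2 and 3 of that paper) goes into justifying this move. It takes a Taylor expansion up to $f^{(5)}$, weak convergence of the uniform quantile process, a decomposition into several remainder sums, and covariance calculations for dependent products. Lindeberg's theorem is then applied. Here the argument of $f'''$ is never moved, and none of these steps occurs. The only limit theorems of probability that we use are the strong law for i.i.d. variables and Lévy's continuity theorem.

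**Remark 2:** The exponential representation in Lemma 1 and the leading term in Lemma 3 also appear in [2]; both are proved below. The independence of the sum and the ratio of two independent standard exponential variables is classical. Conditioning on alternate order statistics to factorize a characteristic function is also an old device, which I recall from van Zwet's work on linear combinations of order statistics [7]. The final comparison of two products is borrowed from the textbook proof of the central limit theorem. The contribution of this note is to combine these tools so that the difficult part of [2] is not needed.

**Remark 3:** For earlier work on the rate $n^{-2}$ with random nodes, see Yakowitz, Krimmel and Szidarovszky [8] and DiCiccio and Glynn [1]. Stehr and Kiderlen [5] study variances of Newton–Cotes rules with randomized nodes, and [6] treats the trapezoidal and Simpson rules under Dirichlet designs. I know [6] only from its abstract. The proof in [2] is the only proof of Theorem 2 that I have been able to examine.

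## 2. Proofs

We use the standard interpolation remainder (see Isaacson and Keller [3]). Suppose $f\in C^r[a,b]$, and the polynomial $q$ of degree less than $r$ agrees with $f$ at distinct points $x_1,\dots,x_r\in[a,b]$. Then for each $x\in[a,b]$ there is an $\eta\in[a,b]$ with

$$f(x)-q(x)=\frac{f^{(r)}(\eta)}{r!}\prod_{k=1}^r(x-x_k).\tag{1}$$

The first lemma is classical; see Pyke [4].

**Lemma 1:** *Let $E_1,E_2,\dots$ be independent standard exponential variables, and $T_k=E_1+\dots+E_k$. Then $(U_1,\dots,U_n)$ has the law of $(T_1,\dots,T_n)/T_{n+1}$.*

**Proof:** The density of $(T_1,\dots,T_{n+1})$ is $e^{-t_{n+1}}$ on $\{0<t_1<\dots<t_{n+1}\}$. Given $T_{n+1}$, the vector $(T_1,\dots,T_n)/T_{n+1}$ is thus uniform on $\{0<u_1<\dots<u_n<1\}$, which is the law of the order statistics. $\square$

Both theorems concern only the law of the error for each $n$. We may therefore take $U_j=T_j/T_{n+1}$ for all $n$, so that $D_j=E_j/T_{n+1}$.

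**Lemma 2:** *Let $\xi_1,\xi_2,\dots$ be positive i.i.d. variables with all moments finite, and let $S_k=\xi_1+\dots+\xi_k$, $S_0=0$. For $1\le j\le m$ put $A_j=S_{j-1}/S_m$ and $L_j=\xi_j/S_m$. If $p>0$ and $h$ is continuous on $[0,1]$, then almost surely, as $m\to\infty$,*

$$m^{p-1}\sum_{j=1}^m h(A_j)L_j^p\;\longrightarrow\;\frac{\mathbb E\,\xi_1^p}{(\mathbb E\,\xi_1)^p}\int_0^1h(x)\,dx .\tag{2}$$

**Proof:** Fix an outcome for which the strong law holds for $(\xi_j)$ and for $(\xi_j^p)$. First let $h$ be the indicator of $[0,x]$, where $0<x\le1$, and let $k=k(m)$ be the number of $A_j$ in $[0,x]$. If $x=1$, then $k=m$. Otherwise $S_{k-1}\le xS_m<S_k$, which forces $k\to\infty$, and then $k/m\to x$ by the strong law. In both cases the left side of (2) equals

$$\Bigl(\frac m{S_m}\Bigr)^p\cdot\frac km\cdot\frac1k\sum_{j=1}^k\xi_j^p\;\longrightarrow\;\frac{\mathbb E\,\xi_1^p}{(\mathbb E\,\xi_1)^p}\,x .$$

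Linear combinations of these indicators approximate every continuous $h$ uniformly, and the case $x=1$ shows that the total weight $m^{p-1}\sum_j L_j^p$ stays bounded. Hence (2) holds for continuous $h$. $\square$

**Proof of Theorem 1:** Let $K$ be a Lipschitz constant of $f''$. Integrating (1) with $r=2$ over each interval $[U_{j-1},U_j]$ gives

$$\Bigl|J_n-I-\frac1{12}\sum_j f''(U_{j-1})D_j^3\Bigr|\le K\sum_jD_j^4 .$$

Apply Lemma 2 with $\xi_j=E_j$, $m=n+1$ and $p=3,4$. Almost surely, the right side is $O(n^{-3})$ and $n^2\sum_j f''(U_{j-1})D_j^3\to6\int_0^1f''$. The result follows. $\square$

For Theorem 2 we also need the error on a single panel.

**Lemma 3:** *Let $f'''$ have Lipschitz constant $K$, and let $q$ be the polynomial of degree at most two that agrees with $f$ at $a<c<b$. Put $L=b-a$ and $V=(a+b-2c)/L$. Then*

$$\Bigl|\int_a^b\bigl(q(x)-f(x)\bigr)\,dx-\frac1{72}f'''(a)L^4V\Bigr|\le KL^5 .$$

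**Proof:** Let $w(x)=(x-a)(x-c)(x-b)$. By (1) with $r=3$,

$$\bigl|q(x)-f(x)+\tfrac16f'''(a)w(x)\bigr|\le KL^4\qquad(a\le x\le b).$$

Write $x-c=\bigl(x-\frac{a+b}2\bigr)+\frac12LV$. The first term contributes nothing to $\int_a^b w$, by symmetry about the midpoint. So

$$\int_a^bw(x)\,dx=\tfrac12LV\int_a^b(x-a)(x-b)\,dx=-\tfrac1{12}L^4V .$$

Integrating the inequality gives the claim. $\square$

**Proof of Theorem 2:** Put

$$\xi_j=E_{2j-1}+E_{2j},\qquad V_j=(E_{2j}-E_{2j-1})/\xi_j .$$

The inverse map $(s,v)\mapsto\bigl(s(1-v)/2,\;s(1+v)/2\bigr)$ has Jacobian $s/2$, so $(\xi_j,V_j)$ has density $se^{-s}\cdot\frac12$ on $(0,\infty)\times(-1,1)$. Thus the $V_j$ are i.i.d. uniform on $(-1,1)$ and independent of the whole sequence $\xi=(\xi_j)$. Also $\mathbb E\,\xi_1=2$ and $\mathbb E\,\xi_1^8=9!$.

In the notation of Lemma 2, the $j$th panel has left endpoint $A_j$ and length $L_j$, and $V_j$ is its value of $V$. Summing Lemma 3 over the panels, we obtain for $\Delta_n=n^{7/2}(I_n-I)$ that

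$$\Bigl|\Delta_n-\sum_{j=1}^m c_jV_j\Bigr|\le r_n,\qquad c_j=\frac{n^{7/2}}{72}f'''(A_j)L_j^4,\qquad r_n=Kn^{7/2}\sum_{j=1}^m L_j^5 .\tag{3}$$

The $c_j$ and $r_n$ are functions of $\xi$ alone. Since $n\sim2m$, Lemma 2 with $p=8$, $16$ and $5$ gives, almost surely,

$$\sum_jc_j^2\to\frac{9!}{2\cdot72^2}\int_0^1f'''(x)^2\,dx=3\sigma^2,\qquad \sum_jc_j^4=O(n^{-1}),\qquad r_n=O(n^{-1/2}).\tag{4}$$

Now condition on $\xi$. The characteristic function of $V_j$ is $(\sin u)/u$. Both it and $e^{-u^2/6}$ have modulus at most $1$, and by Taylor's theorem both lie within $u^4/72$ of $1-u^2/6$ for all real $u$. Comparing $\prod_j\sin(tc_j)/(tc_j)$ with $\prod_je^{-t^2c_j^2/6}$ factor by factor, and using (3), we get for every real $t$

$$\Bigl|\mathbb E\bigl(e^{it\Delta_n}\mid\xi\bigr)-\exp\Bigl(-\frac{t^2}6\sum_jc_j^2\Bigr)\Bigr|\le|t|\,r_n+t^4\sum_jc_j^4 .$$

By (4), $\mathbb E(e^{it\Delta_n}\mid\xi)\to e^{-\sigma^2t^2/2}$ almost surely. Bounded convergence gives $\mathbb E\,e^{it\Delta_n}\to e^{-\sigma^2t^2/2}$, and Lévy's continuity theorem completes the proof, including the case $\sigma=0$. $\square$

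## References

[1] DiCiccio, T.J. and Glynn, P.W., On the value of function evaluation location information in Monte Carlo simulation, *Management Science* **41** (1995), 733–737.

[2] Einmahl, J.H.J. and van Zuijlen, M.C.A., On the approximation of an integral by a sum of random variables, *J. Appl. Math. Stochastic Anal.* **11** (1998), 107–114.

[3] Isaacson, E. and Keller, H.B., *Analysis of Numerical Methods*, Wiley, New York 1966.

[4] Pyke, R., Spacings, *J. Roy. Statist. Soc. Ser. B* **27** (1965), 395–449.

[5] Stehr, M. and Kiderlen, M., Asymptotic variance of Newton–Cotes quadratures based on randomized sampling points, *Adv. Appl. Probab.* **52** (2020), 1284–1307.

[6] Trapezoidal and Simpson's methods with a random design, *Monte Carlo Methods Appl.* **30** (2024), 397–411, doi:10.1515/mcma-2024-2019.

[7] van Zwet, W.R., Asymptotic expansions for the distribution functions of linear combinations of order statistics, in: *Statistical Decision Theory and Related Topics II*, Academic Press, New York 1977.

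[8] Yakowitz, S., Krimmel, J.E. and Szidarovszky, F., Weighted Monte Carlo integration, *SIAM J. Numer. Anal.* **15** (1978), 1289–1300.
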